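\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Bn}{\mathbb{B}^n}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Invariant Hyperboxes of Finite Alphabet Logistic Networks:\\ A Short Proof by Minkowski Addition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For logistic networks with finite control and disturbance alphabets, Tarraf and Bauso characterized the existence of a robustly control invariant hyperbox by a sign condition. They also proved that the strict form of the condition yields such a hyperbox that is robustly globally attractive. We derive both theorems, with the original hyperbox sizes, from one observation: adding a large enough hyperbox to the vertices of another fills in the space between them. The proof needs no Lyapunov function and no case analysis of a feedback law. The same idea extends the invariance theorem to the dilates of any given polytope. Finally, a separate argument shows that an invariant and attractive hyperbox exists exactly when the sign condition and a strict convex hull inclusion both hold.
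\end{abstract}

\section{Introduction}
\label{Sec:Introduction}

The inventories in a logistic network accumulate the difference between flows that an operator selects and flows that the environment imposes. The operator wants to keep each inventory between zero and a storage limit, and to bring it back to that range after a disruption. In control terms, one seeks a hyperbox that is robustly control invariant and robustly globally attractive. When goods move in batches, only finitely many inputs are available for this purpose.

Such problems are classical for analog inputs. Set-valued descriptions of robust reachability go back to \cite{BR}, inventory systems are treated in \cite{BRU}, and \cite{Bl} is a survey. A basic tool is the vertex criterion of Gutman and Cwikel \cite{GC}: for a linear system with a convex input set, a polytope is control invariant once each of its vertices can be steered into it. The input at any other state is a convex combination of the vertex inputs, which a finite alphabet does not permit. Invariant sets for greedy choices from a finite set of vectors have also been studied \cite{Adler,Harks}; there the shape of the set is adapted to the dynamics, whereas here it is prescribed.

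For finite alphabets, Tarraf and Bauso \cite{TB} (see also \cite{TBconf}) found a necessary and sufficient condition for an invariant hyperbox to exist, and a sufficient condition for attractivity. Their derivation is the simplest previous one that we know of. It obtains necessity by inspecting the vertices. It obtains sufficiency by defining a threshold feedback and checking two cases for each coordinate. Attractivity then takes a further argument, involving a Lyapunov-like function, three cases for each coordinate and a uniform bound on the decrease.

In this note we keep the vertex inspection, and replace the other two arguments by a single lemma. The effect of an input does not depend on the state, so an input that works at a vertex can be \emph{translated} instead of averaged. The condition of \cite{TB} says that the vertex set $V_Q$ of a large hyperbox $Q$ can be steered into $Q$. Hence $V_Q+Q$ can be steered into $Q+Q$. These two sets are equal, which proves invariance. Under the strict condition the second set can be taken smaller than the first, which proves attractivity. The geometric fact behind this is known: Schneider \cite{Sch} studied how large a multiple of its convex hull must be added to a set to make it convex. Our contribution is its use in place of the convex combinations of \cite{GC}.

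{\it Organization:} Sections \ref{Sec:Problem} and \ref{Sec:MainResults} recall the problem and the two theorems. Section \ref{Sec:Derivation} contains the entire proof and relies on no outside result. Section \ref{Sec:Discussion} gives two supplements, Section \ref{Sec:Examples} two examples, and Section \ref{Sec:Conclusions} concludes.

{\it Notation:} We write $x_i$ for the components of $x\in\R^n$, $x'$ for its transpose, $\one$ for the all-ones vector, and $\Bn=\{0,1\}^n$. For sets, $S+T=\{s+t \mid s\in S,\ t\in T\}$ and $rS=\{rs\mid s\in S\}$, while $hull\{S\}$ is the convex hull and $int(S)$ the interior. For vectors $a\le b$, the hyperbox $[a,b]$ is $\prod_i[a_i,b_i]$, with side lengths $b_i-a_i$. Its vertex of type $z\in\Bn$ has $i$th component $a_i$ if $z_i=0$ and $b_i$ if $z_i=1$. The vertex set of a polytope $Q$ is $V_Q$.

\section{Problem Setup}
\label{Sec:Problem}

Following \cite{TB}, we model the network by
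\begin{equation}
\label{Eq:Dynamics}
x(t+1)=x(t)+Bu(t)-Dw(t),\qquad x(t)\in\R^n,\quad u(t)\in\cU^m,\quad w(t)\in\cW^p.
\end{equation}
The alphabets $\cU,\cW\subset\Z$ are finite and nonempty, and the matrices $B\in\Z^{n\times m}$ and $D\in\Z^{n\times p}$ describe how the controlled and uncontrolled flows act on the inventories. The increments that an input $u$ may produce form the finite set
\[
F(u)=\{Bu-Dw\mid w\in\cW^p\}\subset\Z^n .
\]

\begin{definition}
A set $X\subset\R^n$ is robustly control invariant if some law $\varphi:X\to\cU^m$ satisfies $x+F(\varphi(x))\subseteq X$ for all $x\in X$.
\end{definition}

\begin{definition}
A set $X\subset\R^n$ is robustly globally attractive if, under some law $\psi:\R^n\setminus X\to\cU^m$, every trajectory of (\ref{Eq:Dynamics}) starting outside $X$ reaches $X$ in finite time, whatever the disturbance sequence.
\end{definition}

The two questions of \cite{TB} are when some hyperbox $[0,x^+]$ has the first property, and when some such hyperbox has both.

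\section{Main Results}
\label{Sec:MainResults}

For $z\in\Bn$, the directions that point into a hyperbox from its vertex of type $z$ lie in the orthant
\[
K_z=\{d\in\R^n\mid d_i\ge 0\text{ if }z_i=0,\ \ d_i\le 0\text{ if }z_i=1\}.
\]
In this notation the input sets of \cite{TB} are
\[
\cU_z=\{u\in\cU^m\mid F(u)\subseteq K_z\},\qquad
\cU_z^*=\{u\in\cU^m\mid F(u)\subseteq int(K_z)\}.
\]
Given inputs $u_z$, $z\in\Bn$, we call $L\in\R^n$ an \emph{increment bound} for them if
\[
|d_i|\le L_i\quad\text{for all } z\in\Bn,\ d\in F(u_z)\text{ and } i=1,\dots,n.
\]
By finiteness, every vector with large enough components is an increment bound.

The following are Theorems 1 and 2 of \cite{TB}. We include in the statements the hyperbox sizes given by Lemmas 2 and 3 of that paper.

\begin{theorem}
\label{Thm:Existence}
System (\ref{Eq:Dynamics}) has a robustly control invariant hyperbox $[0,x^+]$ if and only if
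\begin{equation}
\label{Eq:Weak}
\cU_z\ne\emptyset\quad\text{for all } z\in\Bn.
\end{equation}
In that case $[0,2L]$ is robustly control invariant for every choice of $u_z\in\cU_z$ and every increment bound $L$ for that choice.
\end{theorem}

\begin{theorem}
\label{Thm:Attractivity}
Suppose that
\begin{equation}
\label{Eq:Strict}
\cU_z^*\ne\emptyset\quad\text{for all } z\in\Bn.
\end{equation}
Then $[0,2L]$ is robustly control invariant and robustly globally attractive for every choice of $u_z\in\cU_z^*$ and every increment bound $L$ for that choice.
\end{theorem}

\section{Derivation of the Main Results}
\label{Sec:Derivation}

Write $S\leadsto T$ if for each $x\in S$ some $u\in\cU^m$ satisfies $x+F(u)\subseteq T$. Thus $X$ is robustly control invariant exactly when $X\leadsto X$.

\begin{lemma}
\label{Lemma:Add}
Let $Q$ and $A$ be hyperboxes, each side of $A$ being at least as long as the corresponding side of $Q$. If $V_Q\leadsto T$, then $Q+A\leadsto T+A$.
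\end{lemma}

\begin{proof}
If an interval $I$ is closed and has length at least $\beta-\alpha\ge 0$, then $\alpha+I$ and $\beta+I$ meet, so their union is $[\alpha,\beta]+I$. Taking products gives $Q+A=V_Q+A$. An input that steers $v\in V_Q$ into $T$ also steers $v+a$ into $T+a$, for every $a\in A$.
\end{proof}

\subsection{Existence of an Invariant Hyperbox}

\begin{proof}[Proof of Theorem \ref{Thm:Existence}]
Suppose that a hyperbox $X$ is invariant under $\varphi$, and let $v$ be its vertex of type $z$. Then $F(\varphi(v))\subseteq X-v\subseteq K_z$, so $\varphi(v)\in\cU_z$.

Conversely, take $u_z\in\cU_z$ with increment bound $L$, and let $Q=[0,L]$. From the vertex of type $z$, the input $u_z$ moves the $i$th coordinate towards the other end of $[0,L_i]$ by at most $L_i$. Hence $V_Q\leadsto Q$, and Lemma \ref{Lemma:Add} with $A=Q$ gives $[0,2L]\leadsto[0,2L]$.
\end{proof}

\subsection{Global Attractivity}

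\begin{proof}[Proof of Theorem \ref{Thm:Attractivity}]
Invariance follows from Theorem \ref{Thm:Existence}, as $\cU_z^*\subseteq\cU_z$. The components of each $d\in F(u_z)$ are now nonzero integers, so $1\le|d_i|\le L_i$. An inward step of this size from either end of $[-1,L_i]$ lands in $[0,L_i-1]$. Thus $Q=[-\one,L]$ satisfies $V_Q\leadsto[0,L-\one]$. For $k=0,1,2,\dots$, Lemma \ref{Lemma:Add} with $A=[-k\one,\,L+(k+1)\one]$ gives
\begin{equation}
\label{Eq:Nested}
X_{k+1}\leadsto X_k,\qquad\text{where } X_k=[-k\one,\,2L+k\one].
\end{equation}
For $x\notin X_0$, take the least $k$ with $x\in X_{k+1}$, and let $\psi(x)$ be an input supplied by (\ref{Eq:Nested}). Under $\psi$, a trajectory starting in $X_k$ reaches $X_0=[0,2L]$ within $k$ steps. Every state lies in some $X_k$.
\end{proof}

\begin{remark}
The proofs are constructive: write the state as $v+a$ with $v\in V_Q$ and $a\in A$, and apply the input of the vertex $v$. Any such decomposition will do. In both proofs one may take the vertex whose type has $z_i=1$ exactly when $x_i>L_i$, and this choice recovers the threshold feedback of \cite{TB}.
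\end{remark}

\section{Discussion}
\label{Sec:Discussion}

We now relate the two theorems to the vertex conditions and the set inclusions of the analog theory. Nothing in this section is needed for the proofs above.

\subsection{Connections to Vertex Conditions}

A threshold argument depends on the product structure of a hyperbox. Translating vertex inputs does not, and it gives a finite alphabet counterpart of the criterion in \cite{GC} for system (\ref{Eq:Dynamics}), at the cost of a dilation. For a vertex $v$ of a polytope $P$, let $C_v=\bigcup_{r>0}r(P-v)$ be the tangent cone at $v$.

\begin{proposition}
\label{Prop:Polytope}
Let $P\subset\R^n$ be a nonempty convex polytope. Some dilate $rP$, $r>0$, is robustly control invariant for (\ref{Eq:Dynamics}) if and only if each $v\in V_P$ has an input $u_v\in\cU^m$ with $F(u_v)\subseteq C_v$. In that case all sufficiently large dilates are robustly control invariant.
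\end{proposition}

\begin{proof}
If $rP$ is invariant under $\varphi$, then $F(\varphi(rv))\subseteq r(P-v)\subseteq C_v$.

Conversely, the sets $r(P-v)$ increase with $r$, and the sets $F(u_v)$ are finite. Hence $Q=rP$ satisfies $V_Q\leadsto Q$ for all large $r$. By Carath\'eodory's theorem, each point of $Q$ is a convex combination of at most $n+1$ vertices. So each $x\in(n+1)Q$ equals $\sum_{j=0}^n\mu_jv^j$ with $v^j\in V_Q$, $\mu_j\ge0$ and $\sum_j\mu_j=n+1$. Some $\mu_j$ is at least $1$, and then $x-v^j\in nQ$. The input that steers $v^j$ into $Q$ steers $x$ into $Q+nQ=(n+1)Q$.
\end{proof}

The identity $V_Q+nQ=(n+1)Q$ used here is a case of Schneider's bound \cite{Sch}.

\subsection{Connections to Set Inclusion Conditions}

It is shown in \cite{TB} that (\ref{Eq:Strict}) is not necessary for attractivity, and that it implies
\begin{equation}
\label{Eq:Hull}
D\cW^p\subset int(hull\{B\cU^m\}),
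\end{equation}
which is the convexified form of the analog condition in \cite{BRU}. Since Theorem \ref{Thm:Existence} makes every large hyperbox invariant, an exact criterion follows from a standard steering argument in the style of Blackwell \cite{Bw}.

\begin{proposition}
\label{Prop:Exact}
System (\ref{Eq:Dynamics}) has a hyperbox that is both robustly control invariant and robustly globally attractive if and only if (\ref{Eq:Weak}) and (\ref{Eq:Hull}) hold.
\end{proposition}

\begin{proof}
Condition (\ref{Eq:Weak}) is necessary by Theorem \ref{Thm:Existence}. If some $Dw$ violates (\ref{Eq:Hull}), a supporting or separating hyperplane gives $c\ne0$ with $c'(Bu-Dw)\ge0$ for all $u\in\cU^m$. Under this constant disturbance $c'x(t)$ never decreases, so no bounded set is robustly globally attractive.

Now assume both conditions, and let $\|\cdot\|$ be the Euclidean norm. Choose $\rho>0$ such that the closed ball of radius $\rho$ about each $Dw$ lies in $hull\{B\cU^m\}$. Put $M=\max_{u,w}\|Bu-Dw\|$ and $R=(M^2+1)/(2\rho)$. Theorem \ref{Thm:Existence} gives an invariant $X=[0,2L]$ with all $L_i\ge R$. For $x\notin X$, the vector $y=x-L$ has $\|y\|>R$. Let $\psi(x)$ minimize $y'Bu$ over $\cU^m$. Since $Dw-\rho y/\|y\|$ lies in $hull\{B\cU^m\}$ for each $w$, every $d\in F(\psi(x))$ satisfies $y'd\le-\rho\|y\|$. Therefore
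\[
\|y+d\|^2\le\|y\|^2-2\rho\|y\|+M^2\le\|y\|^2-1,
\]
and no trajectory can remain outside $X$ forever.
\end{proof}

\section{Illustrative Examples}
\label{Sec:Examples}

\subsection{A Single Warehouse}

Take the scalar example of \cite{TB}, with $B=D=1$, $\cU=\{-100,-2,3,150\}$ and $\cW=\{-6,4\}$. Here $F(150)=\{146,156\}$ and $F(-100)=\{-104,-94\}$, so $\{0,156\}\leadsto[0,156]$. Adding $[0,156]$ to both sides shows that $[0,312]$ is robustly control invariant, and by Theorem \ref{Thm:Attractivity} it is also robustly globally attractive. The construction need not give the smallest invariant interval: as noted in \cite{TB}, $[0,157]$ is already invariant.

\subsection{Two Warehouses Joined by a Shuttle}

Let $B=D=(1,-1)'$, $\cU=\{-2,2\}$ and $\cW=\{-1,1\}$. At each step, one or three units move between the warehouses in a direction chosen by the operator. Every increment has a negative component, so $\cU_{(0,0)}=\emptyset$ and no hyperbox is robustly control invariant. Now let $P$ be the segment joining $(0,1)'$ and $(1,0)'$. Its tangent cones at these endpoints contain $F(2)$ and $F(-2)$, respectively. By Proposition \ref{Prop:Polytope}, the set $rP$ of nonnegative inventories with total $r$ is robustly control invariant for all large $r$.

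\section{Conclusions \& Future Work}
\label{Sec:Conclusions}

Both theorems of Tarraf and Bauso follow by steering the vertices of one hyperbox and then adding a second hyperbox to both sides of the relation. Since inputs are translated and never averaged, the finiteness of the alphabet causes no difficulty, and the invariance argument carries over to dilates of polytopes. The method uses only one input per vertex. Finding the smallest invariant hyperboxes, a problem raised in \cite{TB}, can require other inputs as well and is not addressed here.

\end{document}
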